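# MINIMAX-BIAS ESTIMATES OF REGRESSION FOR UNKNOWN CARRIERS, A KNOWN ERROR LAW AND SMALL CONTAMINATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maronna and Yohai (1993) gave a lower bound for the maximum bias of regression and affine equivariant estimates, and projection estimates whose maximum bias is about twice this bound. We remove the factor two for small contamination when the error distribution is known and satisfies a shape condition, which holds for the normal. One regression and affine equivariant estimate, depending neither on the distribution of the carriers nor on the fraction $\varepsilon$ of contamination, attains the bound exactly for all $\varepsilon\le\varepsilon_0$. The carriers may have any distribution with finite second moments that gives mass less than $1/4$ to each hyperplane through the origin. The threshold $\varepsilon_0>0$ depends on the carriers only through a small-ball constant, and at the normal model it is the same in every dimension. For normal errors of unknown scale, carriers with a given small-ball constant and small $\varepsilon$, a scale equivariant modification attains any factor larger than $\sqrt{8/\pi}\approx1.596$. In that setting the factor one is in general impossible. Sample versions of both estimates are given.

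*Key words and phrases.* Minimax bias, regression, affine equivariance, contamination neighborhood.

## 1. Introduction

The maximum bias of an estimate is the largest asymptotic error that a fraction $\varepsilon$ of arbitrary outliers can cause. Huber (1964) showed that the median minimizes it among equivariant estimates of location. For multiple regression the problem has been approached in two ways:

1. *Optimization within a class.* Martin, Yohai and Zamar (1989) found the minimax-bias M- and GM-estimates. For one carrier and no intercept, they proved that the median of slopes is minimax among all equivariant estimates.
2. *Comparison with a lower bound.* Maronna and Yohai (1993) and He and Simpson (1993) bounded the bias of every equivariant estimate from below, using two models whose neighborhoods overlap. The median projection (MP) estimate of Maronna and Yohai has maximum bias at most $1+d^+/d^-$ times the bound. Here $d^+/d^-\ge1$ measures the distortion of an auxiliary scale and is close to 1 for small $\varepsilon$. A factor two also appears for minimum distance estimates [Donoho and Liu (1988)].

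Maronna and Yohai also showed that a corrected projection estimate reaches the bound, but only for point-mass contamination, spherical carriers and a version that is not affine equivariant. Adrover, Maronna and Yohai (2002) compared projection estimates with the deepest regression. Zuo (2018) obtained the factor two for a variant of them, and this is the factor reported in the review by Adrover and Ruiz (2025). Gao (2020) found optimal rates without sharp constants. For a normal mean with known covariance, Diakonikolas et al. (2018) used Jung's theorem to obtain the factor $\sqrt2$ as $\varepsilon\to0$. We know of no affine equivariant estimate of multiple regression that has been shown to attain the bound under arbitrary contamination.

In this article we construct such an estimate. Its maximum bias *equals* the lower bound on a whole interval $[0,\varepsilon_0]$, in every norm. The carriers need not be elliptical or symmetric, their distribution is unknown, and an intercept is allowed. At the normal model with unit error variance and unknown covariance matrix of the carriers, the maximum bias is
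$$\tan\frac{\pi\varepsilon}{2(1-\varepsilon)},\qquad 0\le\varepsilon\le\varepsilon_0,$$
with $\varepsilon_0$ independent of the dimension. At that model it never exceeds the maximum bias of the MP-estimate, for any $\varepsilon<1/2$.

There are three limitations. Unlike the MP-estimate, ours uses the error distribution, including its scale, and this distribution must satisfy condition (F) below. We do not evaluate $\varepsilon_0$ numerically. We also give no computing algorithm.

Section 2 contains the model and the lower bound. In Section 3 we define the estimate and prove that it is minimax. Section 4 treats normal errors of unknown scale, and Section 5 treats finite samples. The Appendix contains the proofs for Section 4.

## 2. Target model and the lower bound

For $\theta=(\alpha,\sigma,G)$, let $H_\theta$ be the distribution of $(y,x)$ when
$$y=\alpha'x+\sigma u,\tag{2.1}$$
where $x\in\mathbb R^p$ has distribution $G$, and $u$ is independent of $x$ with distribution $F$. The density $f$ of $F$ is symmetric and nonincreasing on $[0,\infty)$. Put $\psi(a)=2F(a)-1$. For $0\le\varepsilon<1/2$, the contamination neighborhood is
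$$\mathcal V_{\theta,\varepsilon}=\{H:H\ge(1-\varepsilon)H_\theta\}.$$

An estimate is a functional $T(H)\in\mathbb R^p$. It is regression, affine or scale equivariant if the transformations $y\mapsto y+t'x$, $x\mapsto Bx$ or $y\mapsto cy$ change it into $T+t$, $B'^{-1}T$ or $cT$, respectively. Let $|\cdot|$ be any norm on $\mathbb R^p$, possibly depending on $G$. The maximum bias is
$$\beta(T,\theta,\varepsilon)=\sup\{|T(H)-\alpha|:H\in\mathcal V_{\theta,\varepsilon}\}.$$
Define the closed *region*
$$R(\theta,\varepsilon)=\bigl\{t:(1-\varepsilon)\bigl[1+E_G\psi(|(t-\alpha)'x|/\sigma)\bigr]\le1\bigr\}\tag{2.2}$$
and its radius $K(\theta,\varepsilon)=\sup\{|t-\alpha|:t\in R(\theta,\varepsilon)\}$.

The next lemma is the bound in Theorem 3.5 of Maronna and Yohai (1993), in a form that allows any norm and mass on hyperplanes.

**LEMMA 2.1.** *If $T$ is regression equivariant, then $\beta(T,\theta,\varepsilon)\ge K(\theta,\varepsilon)$.*

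PROOF. Let $\alpha+b\in R(\theta,\varepsilon)$. Take the densities, with respect to $dy\,dG$, of the models with coefficients $\alpha\pm b$. Their maximum has integral $1+E_G\psi(|b'x|/\sigma)\le1/(1-\varepsilon)$. Hence some $H$ lies in both neighborhoods, and $T(H)$ is at distance at least $|b|$ from one of $\alpha\pm b$. By equivariance, $\beta$ does not depend on $\alpha$. □

For $F=\Phi$, $G=N(0,\Sigma)$ and $|b|^2=b'\Sigma b$, we have $E_G\psi(|b'x|/\sigma)=(2/\pi)\arctan(|b|/\sigma)$. Thus $K=\sigma\tan(\pi\varepsilon/(2(1-\varepsilon)))$.

Our condition on the errors is the following.

**(F)** The density $f$ is symmetric, positive and strictly log-concave, and $f''$ is bounded and integrable. The function $\ell=f/(F(1-F))$ satisfies $\inf_{|u|\ge a}\ell(u)>\ell(0)=4f(0)$ for every $a>0$.

REMARK 2.1. The normal distribution satisfies (F). Indeed, $Q=f-4f(0)F(1-F)$ vanishes at $0$ and at $\infty$, and $Q'(u)=f(u)[4f(0)\psi(u)-u]$. On $[0,\infty)$ the bracket is concave, starts from $0$ with slope $4/\pi-1>0$, and tends to $-\infty$. So $Q>0$ on $(0,\infty)$. Also $\ell(u)\to\infty$. The inequality $Q\ge0$ is a form of the Gaussian $L^1$ Poincaré inequality [see Pisier (1986)]. The logistic distribution has constant $\ell$ and is not covered.

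For the carriers, put $\|b\|_G=(E_G(b'x)^2)^{1/2}$. For $M\ge4$, let $\mathcal G_M$ be the class of distributions $G$ such that
$$0<\|b\|_G<\infty\quad\text{and}\quad G\bigl(|b'x|<\|b\|_G/M\bigr)\le\tfrac14\qquad\text{for all }b\ne0.\tag{2.3}$$
These classes increase with $M$ and are invariant under nonsingular linear maps. Every nonsingular $N(0,\Sigma)$ belongs to $\mathcal G_4$.

Every $G$ with finite second moments and $G(b'x=0)<1/4$ for all $b\neq0$ belongs to some $\mathcal G_M$. Otherwise there would be unit vectors $b_n\to b$ and numbers $a_n\to0$ with $G(|b_n'x|<a_n)>1/4$. Fatou's lemma would then give $G(b'x=0)\ge1/4$.

## 3. Regression estimates based on intersections

### 3.1. Definition of the estimate

In this section $F$ is known and $\sigma=1$. We say that $(\theta,\varepsilon)$ *explains* $H$ if $H\in\mathcal V_{\theta,\varepsilon}$, and we call $\varepsilon$ its *level*. Any explanation may be the true one, so we look for a point lying in the regions of all of them. Models compatible with the data are also the basis of the arguments of Donoho and Liu (1988) and He and Simpson (1993), which compare them two at a time. We shall compare $p+1$ at a time.

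Let $\varepsilon_0(M)>0$ be a nonincreasing sequence, to be specified. Call an integer $M\ge4$ *admissible* for $H$ if $H$ has an explanation with $G\in\mathcal G_M$ and level at most $\varepsilon_0(M)$. Put
$$\mathcal C(H)=\bigcap\bigl\{R(\theta,\varepsilon):(\theta,\varepsilon)\text{ explains }H,\ G\in\mathcal G_M\text{ for some admissible }M\bigr\}.\tag{3.1}$$

Let $T_0$ be any regression and affine equivariant estimate, for instance the MP-estimate. If no $M$ is admissible, put $T(H)=T_0(H)$. Otherwise let $T(H)$ be the centroid of the convex hull of $\mathcal C(H)$, computed in its affine hull.

### 3.2. Robustness properties

The following is our main result.

**THEOREM 3.1.** *Assume* (F). *There are numbers $\varepsilon_0(M)>0$, depending only on $F$ and $M$, such that for every $p$ the estimate $T$ is well defined and is regression and affine equivariant. For every norm:*

(a) *If $G\in\mathcal G_M$ and $0\le\varepsilon\le\varepsilon_0(M)$, then*
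$$\beta(T,\theta,\varepsilon)=K(\theta,\varepsilon).$$
*Thus $T$ is Fisher-consistent at $H_\theta$, and at these levels it is minimax among all regression equivariant estimates.*

(b) *We have $\beta(T,\theta,\varepsilon)\le\beta(T_0,\theta,\varepsilon)$ for all $\varepsilon<1/2$ if $G\in\mathcal G_4$, and for $1/40\le\varepsilon<1/2$ if $G$ is arbitrary. In particular, $T$ has breakdown point $1/2$ whenever $T_0$ does.*

We first isolate the only property of explanations that the proof uses. Let $\mathcal A$ be the class of Boolean combinations of at most $L$ half-spaces of $\mathbb R^{p+1}$. Call a function $Z$ *polyhedral* if $\{Z>t\}\in\mathcal A$ for every $t$. Each function to which we apply this notion is affine on the cells of an arrangement of hyperplanes whose number is bounded in terms of $p$. We fix $L=L(p)$ so large that all these functions are polyhedral.

Write $H_i$ and $E_i$ for probability and expectation under $\theta_i$. A family of pairs $(\theta,\varepsilon)$ is *compatible* if, for any $k\le p+1$ of its members,
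$$\sum_{i=1}^k(1-\varepsilon_i)E_i\pi_i\le1\quad\text{whenever the }\pi_i\ge0\text{ are polyhedral and }\sum_i\pi_i=1.\tag{3.2}$$
The explanations of a given $H$ are compatible, because $(1-\varepsilon_i)E_i\pi_i\le E_H\pi_i$.

In the rest of this section $C$ denotes constants depending only on $F$ and $M$. Put $s(a)=1$ for $a\ge0$ and $s(a)=-1$ for $a<0$. The first lemma allows arbitrary scales $\sigma_i$, for later use.

**LEMMA 3.1.** *Assume* (F). *Let $(\theta_i,\varepsilon_i)$, $1\le i\le k$, be compatible, with $G_i\in\mathcal G_M$ and $\varepsilon_i\le\bar\varepsilon\le1/40$. Put $\|Z\|=\max_i(E_iZ^2)^{1/2}$, $\|b\|=\|b'x\|$ and $E=E_1$. Then:*

(a) $|H_i(A)-H_j(A)|\le\varepsilon_i+\varepsilon_j$ *for* $A\in\mathcal A$.

(b) $G_i(|b'x|<\|b\|/M)\le0.3$ *for all $i$ and $b$.*

(c) $|(1-\varepsilon_i)E_iZ-EZ|\le7\sqrt{\bar\varepsilon}\,\|Z\|$ *for polyhedral $Z$ with $\|Z\|<\infty$.*

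(d) *If $\bar\varepsilon$ is small enough in terms of $F$ and $M$, then $\|\alpha_i-\alpha_j\|\le C\sigma_i(\varepsilon_i+\varepsilon_j)$.*

PROOF. For (a), apply (3.2) to $1_A$ and $1-1_A$. For (b), apply (2.3) to a $G_j$ with $\|b\|_{G_j}=\|b\|$, and then use (a).

For (c), truncate $Z$ at $\pm\|Z\|/\sqrt{\bar\varepsilon}$. This changes each expectation by at most $\sqrt{\bar\varepsilon}\|Z\|$. By (a), the truncated expectations differ by at most $4\sqrt{\bar\varepsilon}\|Z\|$. The factor $1-\varepsilon_i$ contributes at most $\bar\varepsilon\|Z\|$.

For (d), let $X=(\alpha_i-\alpha_j)'x$ and let $\pi$ be the indicator of $\{s(X)(y-\alpha_j'x)>0\}$. Then $E_i\pi=[1+E_i\psi(|X|/\sigma_i)]/2$ and $E_j\pi=1/2$. Using (b), and (3.2) for $\pi$ and $1-\pi$, we get
$$0.7\,\psi\Bigl(\frac{\|X\|}{M\sigma_i}\Bigr)\le E_i\psi(|X|/\sigma_i)\le\frac{\varepsilon_i+\varepsilon_j}{1-\varepsilon_i}.$$
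Since $\psi$ is increasing and $\psi'(0)>0$, (d) follows. □

The next lemma shows that an explanation imposes no further constraint if another one has a much lower level.

**LEMMA 3.2.** *Assume* (F). *There is $C_0\ge1$, depending only on $F$, with the following property. If $(\theta_1,\varepsilon_1)$ and $(\theta_2,\varepsilon_2)$ are compatible, with arbitrary carriers and $\varepsilon_2\ge C_0\varepsilon_1$, then $R(\theta_1,\varepsilon_1)\subset R(\theta_2,\varepsilon_2)$.*

PROOF. Let $z=F^{-1}(3/4)$. Since $F$ is strictly log-concave, $F(a-z)/F(-z)>F(a)/F(0)$ for $a>0$. That is, $[4F(a-z)-1]/\psi(a)>1$. This ratio tends to $2f(z)/f(0)\ge3/2$ as $a\to0$, and to $3$ as $a\to\infty$. So it is at least $1+c$ for some $c\in(0,1)$.

Let $t\in R(\theta_1,\varepsilon_1)$ and $X=(\alpha_2-t)'x$. Let $\pi$ be the indicator of $\{s(X)(y-t'x)>z\}$. Then
$$4E_2\pi=4E_2F(|X|-z)\ge1+(1+c)E_2\psi(|X|).$$
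Shifting $F$ by $a$ changes a probability by at most $\psi(|a|/2)\le\psi(|a|)$. Hence $E_1\pi\le1/4+\varepsilon_1/(1-\varepsilon_1)$, and (3.2) gives $(1-\varepsilon_2)E_2\pi\le1/4+2\varepsilon_1$. Therefore
$$(1+c)(1-\varepsilon_2)E_2\psi(|X|)\le\varepsilon_2+8\varepsilon_1.$$
With $C_0=8/c$ the right side is at most $(1+c)\varepsilon_2$, so $t\in R(\theta_2,\varepsilon_2)$. □

The main step is the following covering property, proved in subsection 3.3.

**PROPOSITION 3.1.** *Assume* (F). *For each $M$ there is $\bar\varepsilon(M)\in(0,1/40]$, independent of $p$, such that any $k\le p+1$ compatible pairs with $G_i\in\mathcal G_M$ and $\varepsilon_i\le\bar\varepsilon(M)$ satisfy*
$$\operatorname{conv}\{\alpha_1,\dots,\alpha_k\}\subset\bigcup_{i=1}^kR(\theta_i,\varepsilon_i).$$

We combine it with the lemma of Knaster, Kuratowski and Mazurkiewicz (1929), in this form: if finitely many closed sets $R_i\subset\mathbb R^p$ and points $\alpha_i$ satisfy $\operatorname{conv}\{\alpha_i:i\in I\}\subset\bigcup_{i\in I}R_i$ for every $I$, then $\bigcap_iR_i\ne\emptyset$. This follows from the usual statement for a simplex by taking preimages under $w\mapsto\sum w_i\alpha_i$. By Carathéodory's theorem it suffices to check sets $I$ of at most $p+1$ elements.

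PROOF OF THEOREM 3.1. We may take $\bar\varepsilon(M)$ nonincreasing. Put $\varepsilon_0(M)=\bar\varepsilon(M)/C_0$.

Suppose that some $M$ is admissible for $H$. By (2.3), a region with $G\in\mathcal G_M$ and level at most $1/40$ is bounded. So at least one of the closed sets in (3.1) is compact, and it suffices to show that any finitely many of them meet.

Their carrier distributions all lie in $\mathcal G_M$ for one admissible $M$. Add to them an explanation with $G\in\mathcal G_M$ and level at most $\varepsilon_0(M)$. The regions of level at most $\bar\varepsilon(M)$ have a common point, by Proposition 3.1 and the lemma just quoted. Every other region contains the region of the added explanation, by Lemma 3.2. Thus $\mathcal C(H)$ is nonempty and compact.

Explanations, regions and centroids all transform equivariantly, and admissibility is invariant. Hence $T$ is equivariant.

Now let $H\in\mathcal V_{\theta,\varepsilon}$. In case (a), $M$ is admissible and $\mathcal C(H)\subset R(\theta,\varepsilon)$. Since balls are convex, $|T(H)-\alpha|\le K(\theta,\varepsilon)$. Lemma 2.1 gives equality for $\beta$.

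In case (b), either no $M$ is admissible and $T(H)=T_0(H)$, or again $\mathcal C(H)\subset R(\theta,\varepsilon)$. The inclusion follows from (3.1) if $G\in\mathcal G_4$, and from Lemma 3.2 if $\varepsilon\ge1/40$. It gives $|T(H)-\alpha|\le K(\theta,\varepsilon)\le\beta(T_0,\theta,\varepsilon)$. □

### 3.3. Proof of Proposition 3.1

Suppose that a point of the convex hull lies in none of the regions. After a regression transformation and removal of unused indices,
$$\sum_iw_i\alpha_i=0,\qquad w_i>0,\qquad\sum_iw_i=1,$$
and, with $X_i=\alpha_i'x$,
$$(1-\varepsilon_i)[1+E_i\psi(|X_i|)]>1\quad\text{for all }i.\tag{3.3}$$
We use the notation of Lemma 3.1. By (3.3) and part (d), $0<\|\alpha_i\|\le C\bar\varepsilon$.

We shall construct functions $\pi_i$ that violate (3.2). For two models the sign of the residual does this. In general we perturb the sign test so that every error term is proportional to the size of the perturbation. This is what makes the result exact at positive $\varepsilon$.

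*Step 1: a family of tests.* Put $z_q=F^{-1}(1-q)$. By (F) we can fix $q_0\le1/4$ so that $u_0=z_{q_0}$ satisfies $f(u_0)/q_0=(1-q_0)\ell(u_0)>4f(0)$. Define $\varphi_q:\mathbb R\to[0,1]$ as follows.

- For $q_0\le q\le1-q_0$, it is the indicator of $(z_q,\infty)$, with value $1/2$ at $z_q$.
- For $0\le q<q_0$, it is $(q/q_0)\varphi_{q_0}$.
- For $1-q_0<q\le1$, it is $1-\varphi_{1-q}(-u)$.

Then
$$\varphi_q(u)+\varphi_{1-q}(-u)=1,\qquad\int\varphi_qf=q,\qquad\varphi_q\ge q\ \text{ on }(u_0,\infty).\tag{3.4}$$
Define $\lambda(q)$ by
$$-\int\varphi_qf'=q(1-q)[4f(0)+\lambda(q)],$$
and by continuity at $0$ and $1$. We have $\lambda(q)=\lambda(1-q)$. In the middle range $\lambda(q)=\ell(z_q)-\ell(0)$, and outside it $\lambda(q)\ge f(u_0)/q_0-4f(0)$. Therefore
$$0\le\lambda(q)\le C|2q-1|,\qquad\lambda_a:=\inf_{|2q-1|\ge a}\lambda(q)>0\quad(0<a\le1).\tag{3.5}$$

The remainder $f(u-a)-f(u)+af'(u)$ is at most $Ca^2$ both in supremum norm and in $L^1$. In the middle range,
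$$\frac{\varphi_q}q-2\varphi_{1/2}=\frac{\varphi_q-\varphi_{1/2}}q+\frac{1-2q}q\,\varphi_{1/2}.$$
The first term has $L^1$ norm at most $C|2q-1|$, and the second has supremum norm at most $C|2q-1|$. Outside the middle range, the left side is bounded and $|2q-1|\ge1/2$. Since $2\int\varphi_{1/2}(u)f(u-a)\,du=1+\psi(a)$, we obtain, for $a\ge0$ and $0<q\le1$,
$$\int\frac{\varphi_q(u)}qf(u-a)\,du\ge1+\psi(a)+a\bigl[(1-q)\lambda(q)-2f(0)(2q-1)\bigr]-C|2q-1|a^2.\tag{3.6}$$

Next, let $\chi$ equal $-1$ on $(u_0,z_{q_0/2}]$, $1$ on $(z_{q_0/2},\infty)$, and $0$ elsewhere. Then $\int\chi f=0$. Also $\gamma_0=-\frac12\int\chi f'$ is positive, because $-f'/f$ is strictly increasing. For $a,b\ge0$ put
$$\chi_{a,b}(u)=\operatorname{sign}(a-b)\,\chi\bigl(u-\tfrac{a+b}2\bigr),\qquad\operatorname{sign}(0)=0.$$
This function is antisymmetric in $(a,b)$ and vanishes outside $(u_0,\infty)$. The same Taylor bound gives
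$$\int\chi_{a,b}(u)f(u-a)\,du\ge\gamma_0|a-b|-C(a-b)^2.\tag{3.7}$$

*Step 2: the basic inequality.* Let $c_i>0$ be weights with sum 1, to be chosen later. For each $x$, put $s_i=s(X_i)$ and write $i\sim j$ if $s_i=s_j$. Define
$$q_i=\sum_{j\sim i}c_j,\qquad S=\sum_jc_js_j,\qquad\bar X=\sum_jc_jX_j,$$
$$\Delta_{ij}=|X_i-X_j|\,1\{i\sim j\},\qquad\Gamma=\sum_{i,j}c_ic_j\Delta_{ij}.$$
Then $2q_i-1=s_iS$, and $\Lambda=\lambda(q_i)$ does not depend on $i$. Let
$$\pi_i(y,x)=c_i\Bigl[\frac{\varphi_{q_i}(s_iy)}{q_i}+\sum_{j\sim i}c_j\,\chi_{|X_i|,|X_j|}(s_iy)\Bigr].$$
By (3.4) and the support and antisymmetry of $\chi_{a,b}$, these functions are nonnegative and sum to 1. So (3.2) and (3.3) imply
$$D:=\sum_i(1-\varepsilon_i)\Bigl\{E_i\pi_i-c_i[1+E_i\psi(|X_i|)]\Bigr\}<0.\tag{3.8}$$

Under $H_i$, given $x$, the variable $s_iy$ has density $f(\cdot-|X_i|)$. By (3.6) and (3.7),
$$\frac{E_i(\pi_i\mid x)}{c_i}\ge1+\psi(|X_i|)+Z_i-C|S|X_i^2+\sum_jc_j(\gamma_0\Delta_{ij}-C\Delta_{ij}^2),$$
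where $Z_i=\Lambda(1-q_i)|X_i|-2f(0)SX_i$. By (3.5), $|Z_i|\le C|SX_i|$. By the Cauchy–Schwarz inequality, $E_i|S|X_i^2\le C\bar\varepsilon\|SX_i\|$ and $E_i\Delta_{ij}^2\le C\bar\varepsilon\|\Delta_{ij}\|$. Applying Lemma 3.1(c) to $Z_i$ and $\Delta_{ij}$ gives
$$D\ge\gamma_0E\Gamma+E\Bigl[\Lambda\sum_ic_i(1-q_i)|X_i|\Bigr]-2f(0)E(S\bar X)-C\sqrt{\bar\varepsilon}\,\rho,\tag{3.9}$$
where
$$\rho=\sum_ic_i\|SX_i\|+\sum_{i,j}c_ic_j\|\Delta_{ij}\|.$$

It remains to choose the $c_i$ so that the right side of (3.9) is nonnegative. Put
$$r=\sum_iw_i\|\alpha_i\|,\qquad\iota=\sum_{i,j}w_iw_j\min(\|\alpha_i-\alpha_j\|,\|\alpha_i+\alpha_j\|).$$
Fix $\tau>0$, depending only on $F$ and $M$, such that
$$\tau\le\frac1{160M},\qquad24f(0)\tau\le\frac{\gamma_0}{1600M}.\tag{3.10}$$

*Step 3: the case $\iota\ge\tau r$.* Take $c_i=w_i$. Then $\bar X=0$ and $\rho\le3r$. The sum of $w_i|X_i|$ over either sign class equals $m=\frac12\sum_iw_i|X_i|$. Hence $\sum_iw_i(1-q_i)|X_i|=m$, and $Em\le r/2$. Moreover,
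$$\bigl|q_i|X_i|-m\bigr|=\Bigl|\sum_{j\sim i}w_j(|X_i|-|X_j|)\Bigr|\le\sum_jw_j\Delta_{ij}.$$
Since $|2q_i-1|=|S|$, it follows that $\sum_iw_i\bigl||X_i|-2m\bigr|\le2\Gamma+2m|S|$. Therefore
$$\sum_{i,j}w_iw_j\bigl||X_i|-|X_j|\bigr|\le4\Gamma+4m|S|.$$

Now $\bigl||X_i|-|X_j|\bigr|=\min(|X_i-X_j|,|X_i+X_j|)$. By two applications of Lemma 3.1(b), the left side has expectation at least $0.4\,\iota/M$. With $a=\tau/(10M)$ we get
$$ar\le E\Gamma+E(m|S|)\le E\Gamma+\frac{ar}2+\frac{E(\Lambda m)}{\lambda_a}.$$
Thus (3.9) gives
$$D\ge\bigl[\tfrac a2\min(\gamma_0,\lambda_a)-C\sqrt{\bar\varepsilon}\,\bigr]r.$$
For small $\bar\varepsilon$ this contradicts (3.8).

*Step 4: the case $\iota<\tau r$.* Here the $\alpha_i$ form two nearly opposite clusters, and we give each cluster weight exactly $1/2$.

For some $v$ among the $\alpha_j$, the numbers $d_i=\min(\|\alpha_i-v\|,\|\alpha_i+v\|)$ satisfy $\sum w_id_i<\tau r$. Since $r\le\|v\|+\tau r$, we have $v\ne0$ and
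$$\sum_iw_id_i\le2\tau\|v\|.\tag{3.11}$$
Let $I^+=\{i:d_i=\|\alpha_i-v\|\}$, let $I^-$ be its complement, and let $W^\pm$ be their $w$-weights. From $\sum w_i\alpha_i=0$ and (3.11) we get $|W^+-W^-|\le2\tau$.

Let $v^\pm$ be the $w$-weighted mean of the $\alpha_i$ in $I^\pm$, so that $v^-=-(W^+/W^-)v^+$. For $i\in I^\pm$ put
$$c_i=\frac{w_i}{2W^\pm},\qquad Y_i=(\alpha_i-v^\pm)'x,$$
and let $V=x'v^+$ and $\eta=\sum_ic_i\|Y_i\|$. Then
$$|V|/2\le|x'v^-|\le2|V|,\qquad|\bar X|=\tfrac12|x'(v^++v^-)|\le3\tau|V|.$$

We first bound the negative terms in (3.9). When $V\ne0$, call $i\in I^\pm$ *misplaced* if $s_i\ne s(x'v^\pm)$. A misplaced index has $|Y_i|\ge|V|/2$. Each cluster has $c$-weight $1/2$, so $|S|$ is at most twice the $c$-weight of the misplaced indices. Hence, for every $x$,
$$|SV|\le4\sum_jc_j|Y_j|,\qquad|SX_i|\le|Y_i|+8\sum_jc_j|Y_j|.$$
If $i\sim j$ belong to different clusters, then $V=0$ or one of them is misplaced. It follows that $\Delta_{ij}\le7(|Y_i|+|Y_j|)$ for all $i,j$. Therefore
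$$\rho\le23\eta,\qquad E|S\bar X|\le12\tau\eta.\tag{3.12}$$

We next bound $E\Gamma$ from below. Let $J^\pm=\{j\in I^\pm:d_j\le\|v\|/(10M)\}$. Since $c_i\le2w_i$, (3.10) and (3.11) show that each of $J^\pm$ has $c$-weight at least $1/4$.

Fix $j\in J^+$, $l\in J^-$ and any $i$. Consider the five inequalities
$$|v'x|\ge\frac{\|v\|}M,\qquad|X_i-X_j|\ge\frac{\|\alpha_i-\alpha_j\|}M,\qquad|X_i-X_l|\ge\frac{\|\alpha_i-\alpha_l\|}M,$$
$$|X_j-v'x|<\frac{\|v\|}M,\qquad|X_l+v'x|<\frac{\|v\|}M.$$
Each of the first three fails with probability at most $0.3$, by Lemma 3.1(b). Each of the last two fails with probability at most $0.01$, by Chebyshev's inequality. When all five hold, $X_j$ and $X_l$ have opposite signs, so $i\sim j$ or $i\sim l$. Thus
$$E\Delta_{ij}+E\Delta_{il}\ge\frac{0.08}M\min(\|\alpha_i-\alpha_j\|,\|\alpha_i-\alpha_l\|).\tag{3.13}$$

If $i\in I^+$, then $\|\alpha_i+v\|\ge\max(\|v\|,\|\alpha_i-v\|)$. So $\|\alpha_i-\alpha_j\|\le1.1\|\alpha_i+v\|$ and $\|\alpha_i-\alpha_l\|\ge0.9\|\alpha_i+v\|$. The minimum in (3.13) is therefore at least $\|\alpha_i-\alpha_j\|/2$. By the triangle inequality and convexity of the norm,
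$$\sum_{i\in I^+}c_i\|\alpha_i-v^+\|\le2\sum_{i\in I^+}c_i\|\alpha_i-\alpha_j\|.$$
The same statements hold for $I^-$ and $v^-$ with $l$ in place of $j$. So the $c$-average over $i$ of the minimum in (3.13) is at least $\eta/4$. Multiplying (3.13) by $c_ic_jc_l$ and summing over all $i$, $j\in J^+$ and $l\in J^-$, we obtain
$$E\Gamma\ge\frac1{16}\cdot\frac{0.08}M\cdot\frac\eta4=\frac\eta{800M}.$$

Together with (3.9), (3.10) and (3.12), this gives
$$D\ge\Bigl[\frac{\gamma_0}{1600M}-C\sqrt{\bar\varepsilon}\Bigr]\eta\ge0$$
for small $\bar\varepsilon$, again contradicting (3.8). None of the constants depends on $p$ or $k$. □

## 4. A scale equivariant modification

Now let $F=\Phi$ and let $\sigma$ be unknown. Take $T_0$ to be scale equivariant as well, as the MP-estimate is. Fix $M$ and $\kappa>\sqrt{8/\pi}$, and put
$$R_1(\theta,\varepsilon)=\bigl\{t:E_G|(t-\alpha)'x|\le\kappa\sqrt{\pi/2}\,\sigma\varepsilon\bigr\}.$$
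Consider the explanations of $H$ with $G\in\mathcal G_M$, any $\sigma>0$, and level at most a constant $\tilde\varepsilon$. Let $T_1(H)$ be the centroid of the intersection of their sets $R_1$. If there is no such explanation, put $T_1(H)=T_0(H)$.

**THEOREM 4.1.** *Let $F=\Phi$. There is $\tilde\varepsilon>0$, depending only on $M$ and $\kappa$, such that $T_1$ is well defined and is regression, affine and scale equivariant. For every $p$, every norm and every $\theta$ with $G\in\mathcal G_M$,*
$$\beta(T_1,\theta,\varepsilon)\le\kappa K(\theta,\varepsilon),\qquad0\le\varepsilon\le\tilde\varepsilon.$$
*For such $\theta$, the maximum bias of $T_1$ is finite at every $\varepsilon<1/2$ at which that of $T_0$ is finite.*

So at normal errors and small $\varepsilon$, the factor two can be lowered to $1.6$ while keeping all the equivariance properties of the MP-estimate. The next theorem shows that the known scale cannot simply be dropped from Theorem 3.1.

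**THEOREM 4.2.** *Let $F=\Phi$, $p=3$ and $|b|=E_G|b'x|$. There is an $M$ such that, for every $\varepsilon_0>0$, no estimate $T$ satisfies $\beta(T,\theta,\varepsilon)\le1.004\,K(\theta,\varepsilon)$ for all $\alpha$, all $\sigma>0$, all $G\in\mathcal G_M$ and all $\varepsilon\le\varepsilon_0$.*

Both theorems are proved in the Appendix.

REMARK 4.1. We do not claim that $\sqrt{8/\pi}$ is optimal. The carriers used for Theorem 4.2 are not normal, and we leave open whether a scale equivariant estimate can attain the bound for normal carriers with unknown covariance matrix.

## 5. Finite samples

An empirical distribution has no explanation, so a tolerance is needed. As in the minimum distance estimates of Yatracos (1985), we compare probabilities only on a Vapnik–Chervonenkis class.

For $\delta>0$ put $d=(p+1)\delta$. Say that $(\theta,\varepsilon)$ *$\delta$-explains* $H$ if $d\le\varepsilon<1/2$ and
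$$H(A)\ge(1-\varepsilon+d)H_\theta(A)-\delta\quad\text{for all }A\in\mathcal A.\tag{5.1}$$
Define $T^\delta$ and $T_1^\delta$ as before, with $\delta$-explanations in place of explanations.

**THEOREM 5.1.** *Under the assumptions of Theorems 3.1 and 4.1, respectively, $T^\delta$ and $T_1^\delta$ are well defined and have the same equivariance properties as $T$ and $T_1$.*

*Let $H_n$ be the empirical distribution of $n$ independent observations from $H\in\mathcal V_{\theta,\varepsilon}$, where $G\in\mathcal G_M$. For $0<\xi<1$, put $\delta=C_p\sqrt{\log(2/\xi)/n}$, where $C_p$ is a suitable constant depending only on $p$. Then, outside an event of probability at most $\xi$:*

(a) *Under* (F), *if $\sigma=1$ and $\varepsilon+d\le\varepsilon_0(M)$, then $|T^\delta(H_n)-\alpha|\le K(\theta,\varepsilon+d)$.*

(b) *If $F=\Phi$ and $\varepsilon+d\le\tilde\varepsilon$, then $|T_1^\delta(H_n)-\alpha|\le\kappa K(\theta,\varepsilon+d)$.*

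PROOF. Take $k\le p+1$ $\delta$-explanations of one distribution, and functions $\pi_i$ as in (3.2). Integrating (5.1) over the level sets of each $\pi_i$ and summing gives
$$\sum_i(1-\varepsilon_i+d)E_i\pi_i\le1+d.$$
Since $1-\varepsilon_i+d\ge(1-\varepsilon_i)(1+d)$, the $\delta$-explanations are compatible. Our proofs that the intersections are nonempty use only compatibility. Equivariance holds because $\mathcal A$ is invariant under nonsingular linear maps.

The class $\mathcal A$ has finite Vapnik–Chervonenkis dimension, depending only on $p$. Hence $\sup_{A\in\mathcal A}|H_n(A)-H(A)|\le\delta$ with probability at least $1-\xi$ [Devroye and Lugosi (2001), Chapters 2–4]. On this event $(\theta,\varepsilon+d)$ $\delta$-explains $H_n$, so its region is among those intersected. The bounds follow as in Theorems 3.1 and 4.1. □

At these levels the regions are compact and decrease to $R(\theta,\varepsilon)$ as $d\downarrow0$. So for $\varepsilon<\varepsilon_0(M)$, the choice $\xi=n^{-2}$ in (a) gives
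$$\limsup_{n\to\infty}|T^\delta(H_n)-\alpha|\le K(\theta,\varepsilon)\quad\text{almost surely}.$$

## APPENDIX

Throughout the Appendix, $f$ is the standard normal density. We need tests that are insensitive, to first order, to a change of scale.

**LEMMA A.1.** *Let $0<q_0<2/17$. There are step functions $\varphi_q:\mathbb R\to[0,1]$, $0\le q\le1$, with a bounded number of steps, such that $\varphi_q(u)+\varphi_{1-q}(-u)=1$, $\varphi_q\le q/q_0$, and*
$$\int\varphi_qf=q,\qquad\int(u^2-1)\varphi_qf=0,\qquad\int u\varphi_qf\ge(1-q_0)q(1-q).$$

PROOF. For $q_0\le q\le2/17$, let $\varphi_q$ be the indicator of the interval $(a,b)$ of normal probability $q$ with $0<a<1<b$ and $af(a)=bf(b)$. Such an interval exists, since its probability increases from $0$ to $1/2$ as $b$ goes from $1$ to $\infty$. Then $\int_a^b(u^2-1)f=0$.

For $b=3/2$ we have $a<0.6$ and probability greater than $0.2$. So in our range $b<3/2$, $f>1/8$ on $(a,b)$, and $b-a\le8q$. Given $u\in(a,b)$, the second moment is $1$ and the variance is at most $16q^2$. The mean is thus at least $(1-16q^2)^{1/2}\ge1-q$, and $\int u\varphi_qf\ge q(1-q)$.

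Let $\varphi_{1/2}$ be the indicator of $(0,\infty)$, with value $1/2$ at $0$, and interpolate linearly in $q$ on $[2/17,1/2]$. The tangent to $q(1-q)$ at $2/17$ takes the value $1/4+(13/34)^2<f(0)$ at $q=1/2$. So on this interval $\int u\varphi_qf$ lies above the tangent, and hence above $q(1-q)$.

Finally, put $\varphi_q=(q/q_0)\varphi_{q_0}$ for $q<q_0$, and $\varphi_q(u)=1-\varphi_{1-q}(-u)$ for $q>1/2$. □

PROOF OF THEOREM 4.1. Choose $q_0$ so that $(1-q_0)\kappa>\sqrt{8/\pi}$. Constants may now depend on $M$ and $\kappa$. The sets $R_1$ are compact and convex. As in Section 3, they have a common point once we prove the covering property for $k\le p+1$ compatible pairs.

Suppose that $\sum w_i\alpha_i=0$, with positive weights summing to 1, and that $0$ lies in none of the $R_1(\theta_i,\varepsilon_i)$. Let $\varepsilon_1$ be the smallest level, rescale so that $\sigma_1=1$, and put $e=\sum w_i\varepsilon_i$.

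For $A=\{|y-\alpha_1'x|\le1\}$ we have $H_1(A)=\psi(1)$. By Lemma 3.1(d),
$$|H_i(A)-\psi(1/\sigma_i)|\le\|\alpha_i-\alpha_1\|/\sigma_i\le C\varepsilon_i.$$
Part (a) of that lemma then gives $|\sigma_i-1|\le C\varepsilon_i$ for small $\tilde\varepsilon$. Using (d) again, $\|\alpha_i\|\le C\tilde\varepsilon$ and $\sum w_i\|\alpha_i\|\le Ce$. Since $\alpha_i\neq0$, we have $e>0$.

Define $X_i$, $s_i$, $q_i$ and $S$ as in subsection 3.3, with $c_i=w_i$. With the tests of Lemma A.1, put $\pi_i=w_i\varphi_{q_i}(s_iy)/q_i$. The $N(a,\sigma_i^2)$ density differs from $f(u)[1+au+(\sigma_i-1)(u^2-1)]$ by at most $C(a^2+\varepsilon_i^2)$ in $L^1$. Also $2(1-q_i)|X_i|=|X_i|-SX_i$. Hence
$$\frac{E_i(\pi_i\mid x)}{w_i}\ge1+\frac{1-q_0}2(|X_i|-SX_i)-C(X_i^2+\varepsilon_i^2).$$
Since $\sum w_iSX_i=0$, (3.2) and Lemma 3.1(c) give
$$\frac{1-q_0}2\sum_iw_iE_i|X_i|\le e\bigl(1+C\sqrt{\tilde\varepsilon}\bigr).$$
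But $0\notin R_1(\theta_i,\varepsilon_i)$ for every $i$, so the left side is at least $(1-q_0)\kappa\sqrt{\pi/8}\,(1-C\tilde\varepsilon)e$. For small $\tilde\varepsilon$ this is a contradiction.

Thus $T_1$ is well defined, and it is equivariant by construction. Since $\psi(a)\le\sqrt{2/\pi}\,a$, we have $R_1-\alpha\subset\kappa(R-\alpha)$. This proves the bias bound.

For the last assertion, let $H\in\mathcal V_{\theta,\varepsilon}$ have an explanation with carriers in $\mathcal G_M$, scale $\sigma_*$ and level at most $\tilde\varepsilon$. Put $t=T_1(H)$. Then
$$0.34<\psi(1)/2\le H(|y-\alpha'x|\le\sigma)\le0.8\,\sigma/\sigma_*+\tilde\varepsilon,$$
so $\sigma_*\le3\sigma$. Since $t$ lies in the set $R_1$ of that explanation, $H(|y-t'x|>3\sigma_*)\le0.01$ for small $\tilde\varepsilon$. The same event then has $H_\theta$-probability at most $0.02$. If $\|t-\alpha\|_G>3M\sigma_*$, that probability would be at least $3/8$, by (2.3) and the symmetry of $u$. Hence $\|t-\alpha\|_G\le9M\sigma$. For all other $H$ we have $T_1(H)=T_0(H)$. □

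PROOF OF THEOREM 4.2. Put $\mu=\sqrt{2/\pi}$ and
$$v_1=(1,1,1)',\quad v_2=(1,-1,-1)',\quad v_3=(-1,1,-1)',\quad v_4=(-1,-1,1)'.$$
For large $N$, let $x_0$ equal $N$ times each coordinate vector with probability $7/N$, and equal $v_1$ otherwise. Let $G$ be the distribution of $x_0$ plus an independent vector uniform on the ball of radius $1/N$. Let $\Omega$ be the ball of radius $1/N$ about $v_1$.

For small $h>0$, take $\alpha_i=hv_i$, $\sigma_1=1-2h$, and $\sigma_i=1$ for $i\ge2$. Give model 1 the carrier measure $(1-4h1_\Omega)G$, and give the others $G$. Let $G_i$ be these measures after normalization. Since $G$ has a density and bounded support, all the $G_i$ belong to one class $\mathcal G_M$ for small $h$, with $M$ depending only on $N$.

Let $g_i$ be the unnormalized joint densities with respect to $dy\,dG$. In $L^1$ we have $g_i=f(y)(1+h\zeta_i)+o(h)$, where
$$\zeta_1=y\,v_1'x-2(y^2-1)-4\cdot1_\Omega,\qquad\zeta_i=y\,v_i'x\quad(i\ge2).$$
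Let $H$ have density proportional to $\max_ig_i$, and put $A_N=\int\max_i\zeta_i\,f(y)\,dy\,dG$. Then $H\in\mathcal V_{\theta_i,\varepsilon_i}$ for all $i$, with
$$\varepsilon_1=h[A_N+4G(\Omega)]+o(h),\qquad\varepsilon_i=hA_N+o(h)\quad(i\ge2).$$

At $x=v_1$ and for $i\ge2$, we have $\zeta_i=-y$ and $\zeta_1-\zeta_i=-2(y-1)^2\le0$. So $\Omega$ contributes $o(1)$ to $A_N$ as $N\to\infty$. Near each of the other three points, $\max_i\zeta_i=N|y|+O(1+y^2)$. Hence $A_N\to21\mu$.

For fixed $N$ the carriers are bounded, so $K(\theta_i,\varepsilon_i)=(1+o(1))\varepsilon_i/\mu$ as $h\to0$. With the weights $(n_1,\dots,n_4)=(10,8,8,8)$,
$$\lim_{N\to\infty}\lim_{h\to0}h^{-1}\sum_in_iK(\theta_i,\varepsilon_i)=34\cdot21+\frac{40}\mu<764.2.\tag{A.1}$$

In the same iterated limit, $E_i|b'x|$ tends to $\nu(b)=7\sum_j|b_j|+|v_1'b|$, uniformly on the unit sphere. Put $a_1=8v_1$, and $a_i=7v_i-v_1$ for $i\ge2$. Then $\nu(b)\ge a_i'b$ for all $b$, and $\sum n_ia_i=0$. So for every $t$,
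$$\sum_in_i\,\nu(v_i-t)\ge\sum_in_ia_i'v_i=768.\tag{A.2}$$
Apply this with $t=T(H)/h$. Since $768>1.004\times764.2$, (A.1) and (A.2) show that, for a fixed large $N$ and all small $h$, some $i$ satisfies
$$E_i|(T(H)-\alpha_i)'x|>1.004\,K(\theta_i,\varepsilon_i).$$
As $\varepsilon_i\to0$ with $h$, the theorem follows. □
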